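# How Large Must the Relay's Lattice Be? The Cost of Finite Quantizer Dimension in Compress-and-Forward

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattice Compress-and-Forward (CF) reaches the Gaussian CF rate of the three node relay channel as the lattice dimension tends to infinity. We ask what fraction of the *relaying gain*, the excess of this rate over the direct-link capacity, is lost when the relay quantizes in dimension $n$. The channel inputs are Gaussian, and the channel codes and binning are ideal. For fixed source power and noise variances, the best $n$-dimensional quantizer loses the fraction $(\theta+o(1))\sqrt{\ln n/n}$ at the least favorable relay power. Here $\theta^2$ is the relay's noise variance divided by the variance of its observation given the direct link. More generally, we find the leading term of the loss uniformly over relay-link rates in $[n^{-K},K]$, for any fixed $K$. The converse allows arbitrary measurable cells and shared randomness, and lattice schemes meet it. At link rates in this range that are polynomially smaller than $n^{-1/2}$, an asymptotically optimal relay uses its lattice only on blocks of unusually large received energy. This strictly outperforms every data-independent time-sharing of dithered lattice quantizers.

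## I. Introduction

Song and Devroye [1], [2] showed that nested lattices achieve the CF rate of Cover and El Gamal [3] on the Gaussian relay channel, building on the lattice Wyner-Ziv scheme of [4]. Their relay searches for the nearest point of a quantization lattice whose dimension grows without bound. It is natural to ask how large this dimension must be for the relay to deliver most of its benefit, and whether a quantizer without lattice structure could be smaller. Since the direct link works without the relay, we measure the loss relative to what the relay adds.

**Additive guarantees for lattice quantizers.** An entropy-coded dithered lattice quantizer with normalized second moment $G$ needs at most $\frac12\ln(2\pi eG)$ more nats per sample than the corresponding Gaussian test channel [5], [6]. For the best lattices this is $(\ln n)/(2n)+O(1/n)$ [7], the same leading term as the redundancy of lossy source coding at a fixed rate [8]. The guarantee is empty when the relay link is weaker than this overhead. Combined with time-sharing, it bounds the relative loss by $(\sqrt2\,\theta+o(1))\sqrt{\ln n/n}$. We show that this constant is not optimal and find the one that is.

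**Finite-dimensional Wyner-Ziv and relay quantizers.** Quantization followed by ideal Slepian-Wolf coding is analyzed at high rate in [9], [10], and finite-dimensional nested lattices in [11]. Low-dimensional relay quantizers are designed numerically in [12] and learned in [13]. For Gaussian inputs, the entropy power inequality gives converses that hold in every dimension [14], but these do not distinguish one dimension from another.

**Thresholds and bursts.** Without side information, scalar quantizers with distant thresholds attain the slope of the Gaussian rate-distortion function at rate zero [15]. Our energy gate is related in spirit, although nearly all of the information is carried by the lattice point that follows the gate. Bursty transmission improves CF at low signal-to-noise ratio [16]. That effect is different from ours: here the transmit powers stay constant and only the quantizer is switched.

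**Contribution and paper organization.** The main result is Theorem 2 in Section IV. For Gaussian inputs and ideal binning, it gives the leading term of the relative loss as $n\to\infty$, with matching lattice schemes and a converse for all quantizers. Section II collects preliminaries. Section III treats the $(X+Z_1,X+Z_2)$ Wyner-Ziv model of [1] in dimension $n$, including rates that vanish with $n$. Section V concludes. We use Ordentlich's averaging argument for lattices [7] and Borell's noise stability theorem [17], which was applied to mutual information in [18].

## II. Preliminaries on lattices and Gaussian measures

Logarithms are natural, $n\ge3$, and
$$\varepsilon=\sqrt{\ln n/n}.$$
We write $\mathrm{KL}$ for relative entropy, $\gamma$ for the standard Gaussian measure on $\mathbb R^n$, and $\gamma_A$ for $\gamma$ conditioned on $A$. We use the following notions and facts.

- An *$n$-dimensional quantizer* maps $Y\in\mathbb R^n$ to a countably valued index $I$, which is a measurable function of $(Y,U)$. The variable $U$ is known to all nodes and independent of all signals. This covers dithering, time-sharing and disconnected cells.

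- A lattice $\Lambda$ has nearest-point map $Q_\Lambda$ and Voronoi cell $\mathcal V$, of volume $V$ and second moment $D$ per dimension. If $U$ is uniform on $\mathcal V$, then $E=Y+U-Q_\Lambda(Y+U)$ is uniform on $\mathcal V$ and independent of all signals [6].

- *Borell's theorem* [17]. Let $Z,Z'\sim\gamma$ be jointly Gaussian with cross-covariance $\sqrt\rho\,I_n$, where $0<\rho<1$. Given $\gamma(A)$ and $\gamma(B)$, parallel half-spaces maximize $\Pr(Z\in A,Z'\in B)$. Put $u(z)=\Pr(Z\in A\mid Z'=z)$. Since $\int(u-c)_+d\gamma=\sup_B\int_B(u-c)\,d\gamma$, a half-space also maximizes $\int\varphi(u)\,d\gamma$, given $\gamma(A)$, for every continuous convex $\varphi$ on $[0,1]$.

- *Chi-square tails.* For $0\le\xi=O(\sqrt{n\ln n})$,
$$-\ln\Pr(\chi_n^2\ge n+\xi)=\frac{\xi^2}{4n}+O(\ln\ln n),\qquad \mathbb E[\chi_n^2-n-\xi\mid\chi_n^2\ge n+\xi]=O(\sqrt n).\tag{1}$$
The first estimate follows from Cramér's moderate deviation theorem. The second holds at $\xi=0$, and the mean excess of a log-concave law is nonincreasing. The density of $\chi^2_n$ is $O(n^{-1/2})$.

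We need lattices whose error has nearly constant length. The argument is that of [7].

**Lemma 1.** *There are lattices $\Lambda_n\subset\mathbb R^n$ such that, at every scaling,*
$$\mathbb E\big||E|^2-nD\big|=O(D),\qquad \tfrac n2\ln(2\pi eD)-\ln V=\tfrac12\ln n+O(1).$$

*Proof.* Take $V=1$. Let $R$ be the radius of the ball of unit volume, and put $T=(|E|/R)^n$. If $B$ is the centered ball of volume $v$, then $\Pr(T\le v)$ is the measure of the image of $B$ in $\mathbb R^n/\Lambda$. This measure is at most $v$. By Cauchy-Schwarz it is at least $v^2/\sum_{\lambda\in\Lambda}\mathrm{vol}(B\cap(B+\lambda))$.

By Siegel's mean value theorem [19], the denominator has mean $v+v^2$ over random lattices. Jensen's inequality then shows that $\Pr(T>v)\le1/(1+v)$ on average. Hence some lattice satisfies
$$\mathbb E|T^{2/n}-1|\le\frac2n\int_0^1v^{2/n}dv+\frac2n\int_1^\infty v^{2/n-2}dv\le\frac4{n-2}.$$
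This gives the first claim and $nD=R^2(1+O(1/n))$. Stirling's formula gives the second. ∎

The logarithmic terms in Section III come from two elementary bounds.

**Lemma 2.** *Let $T$ be a statistic whose density under $\nu$ is at most $m$.*

*(i) If $\mathbb E_\mu|T-c|\le\ell$ for a constant $c$, then $\mathrm{KL}(\mu\|\nu)\ge-\ln(2\ell m)-1$.*

*(ii) If $\nu$ is a nondegenerate Gaussian law and $T=\ln(d\nu/d\gamma)$, then $\mathrm{KL}(\gamma_A\|\nu)\ge-\ln m-1$ whenever $\gamma(A)>0$.*

*Proof.* For (i), use the test function $-|T-c|/\ell$ in the Donsker-Varadhan inequality. For (ii), put $L=-\ln\gamma(A)-T$, which equals $\ln(d\gamma_A/d\nu)$ on $A$. Then $\gamma_A(L\le l)\le\mathbb E_\nu[e^L;L\le l]\le me^l$. Under $\gamma_A$, the variable $me^L$ therefore stochastically dominates a uniform variable on $[0,1]$, whose logarithm has mean $-1$. ∎

## III. Finite-dimensional codes for the $(X+Z_1,X+Z_2)$ Wyner-Ziv model

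**Problem statement.** The source is $Y=X+Z_1$ and the decoder observes $X+Z_2$, for independent white Gaussian vectors $X,Z_1,Z_2$. Scale so that $Y\sim\gamma$, and let $t\in(0,1)$ be the variance per dimension of $Y$ given the side information. The side information is equivalent to the estimate $M_t=\mathbb E[Y\mid X+Z_2]$, and
$$Y=M_t+\sqrt t\,Z,\qquad M_t=(1-t)Y+\sqrt{t(1-t)}\,G.\tag{2}$$
Here $Z\sim\gamma$ is independent of $M_t$, and $G\sim\gamma$ is independent of $Y$. With ideal binning across many blocks, a quantizer costs
$$H(t)=H(I\mid M_t,U)$$
nats per block. Let $R_n(s)$ be the infimum of $H(t)/n$ over $n$-dimensional quantizers that allow mean squared error at most $st$ per dimension.

**Theorem 1.** *Fix $t$. If $s=s_n$ is bounded away from $0$ and $(1-s)/\varepsilon\to\infty$, then*
$$R_n(s)=\frac12\ln\frac1s+(1+o(1))\frac{\ln(n(1-s))}{2n},$$
*and dithered lattice quantizers attain this expansion.*

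We prove the theorem through two lemmas, stated in the generality needed in Section IV.

**Encoding.** Scale $\Lambda_n$ to second moment $D\le n$. The encoder has an optional *gate*, which is open when $|Y|^2\ge n+\xi$, with $\xi$ as in (1). If the gate is open it outputs $I=Q_{\Lambda_n}(Y+U)$, and otherwise it outputs an idle symbol.

Let $p$ be the probability that the gate is open, and let $\mathbb E_*$ denote expectation given this event. Define
$$w=\frac{\mathbb E_*|Y|^2}{n},\qquad \zeta=n(w-1),\qquad \psi=\frac1D+\frac1w-1,\qquad F(t)=\frac{\zeta t}2+\frac n2\ln(1+\psi t).$$
By (1), $\xi\le\zeta\le\xi+O(\sqrt n)$. Without a gate, $p=w=1$ and $F(t)=\frac n2\ln(1+t/D)$.

**Lemma 3.** *This quantizer satisfies*
$$H(t)\le p\Big[F(t)+\frac12\ln\frac n{1+D}+O(\ln\ln n)\Big].\tag{3}$$
*Without a gate, the remainder is $O(1)$.*

*Proof.* When the gate is open, put $\hat Y=I-U=Y-E$. Let $f_t$ be the density of $(\hat Y,M_t)$ given that the gate is open, and let $\phi_t$ be the unconditional density of $M_t$. For a lattice point $\lambda$,
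$$\Pr(I=\lambda\mid M_t=m,U=u)=Vp\,f_t(\lambda-u,m)/\phi_t(m).$$
The idle symbol contributes at most $p$ to $H(t)$, because $-(1-x)\ln(1-x)\le x$. Thus
$$\frac{H(t)}p\le1+\ln\frac1p-\ln V+\mathbb E_*\ln\frac{\phi_t(M_t)}{f_t(\hat Y,M_t)}.\tag{4}$$

Let $\tilde f_t$ be the density that $(\hat Y,M_t)$ would have if $Y\sim\mathcal N(0,wI_n)$ and $E\sim\mathcal N(0,DI_n)$, with $M_t$ still generated from $Y$ by (2). Its covariance matrix per coordinate has determinant $(1-t)wD(1+\psi t)$. Also $\mathbb E_*|M_t|^2=(1-t)(n+(1-t)\zeta)$. The two models give the same mean squared norms and inner products, so
$$\mathbb E_*\ln\frac{\phi_t(M_t)}{\tilde f_t(\hat Y,M_t)}=F(t)+\frac n2\ln(2\pi eD)-\frac n2(w-1-\ln w).\tag{5}$$
By (1) and $\zeta\ge\xi$, we have $\ln(1/p)-\frac n2(w-1-\ln w)\le O(\ln\ln n)$. This difference is zero without a gate. Combining (4), (5) and Lemma 1 gives
$$H(t)/p\le F(t)+\tfrac12\ln n-\mathrm{KL}(f_t\|\tilde f_t)+O(\ln\ln n).$$
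This proves (3) for $D\le1$.

For $1\le D\le n$, expand $|\hat Y|^2=|E|^2-2\langle E,Y\rangle+|Y|^2$. The gate is rotation invariant, so $\mathbb E_*\langle E,Y\rangle^2=nwD$. Lemma 1 and (1) therefore give
$$\mathbb E_*\big||\hat Y|^2-n(w+D)\big|=O(D+\sqrt{nD}+\sqrt n)=O(\sqrt{nD}).$$
Under $\tilde f_t$, the density of $|\hat Y|^2$ is $O(1/(D\sqrt n))$. Lemma 2(i) yields $\mathrm{KL}(f_t\|\tilde f_t)\ge\frac12\ln D-O(1)$, as required. ∎

**Decoding.** For Theorem 1, use no gate and take $D=ts/(1-s)$. The estimate $M_t+\frac t{t+D}(\hat Y-M_t)$ has distortion $st$, and (3) gives the claimed rate.

**Converse.** The next lemma completes the proof of Theorem 1, since its bound increases as the distortion decreases once $1-s\ge10\varepsilon$.

**Lemma 4.** *Suppose the minimum mean squared error of $Y$ given $(I,M_t,U)$ is $st$ per dimension. Then $H(t)\ge\frac n2\ln\frac1s$. If $1-s\ge\varepsilon$, then also*
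$$H(t)\ge\frac{n-1}2\ln\frac1s+\Big(\frac12-\frac{5\varepsilon}{1-s}\Big)\ln(n(1-s))-1.\tag{6}$$

*Proof.* Given $(I,M_t,U)$, the vector $Z$ has law $\gamma_A$, where $A$ is a shifted and scaled cell. Put $W=-\ln\gamma(A)$. Let $b$ be the mean of $\gamma_A$ and $S$ the trace of its covariance. Then
$$\mathbb EW=H(t),\qquad \mathbb ES=ns,\qquad \mathbb E|b|^2=n(1-s).$$
Since $W=\mathrm{KL}(\gamma_A\|\gamma)$, the maximum entropy property of Gaussian laws gives
$$W\ge\tfrac12(|b|^2+S-n)-\tfrac n2\ln(S/n)\ge\tfrac12|b|^2.\tag{7}$$
Put $y=S/(ns)$. Averaging the first inequality and using $y-1-\ln y\ge(\sqrt y-1)^2$, we get
$$H(t)\ge\tfrac n2\ln\tfrac1s+\tfrac n2\mathbb E(\sqrt y-1)^2.$$
This proves the first claim.

For (6) we may assume $H(t)\le\frac n2\ln\frac1s+\ln n$. Cauchy-Schwarz then gives $\mathbb E|y-1|\le2\sqrt2\,\varepsilon$. Moreover, $|b|^2+S$ is a conditional expectation of $|Z|^2$, so $\mathbb E\big||b|^2+S-n\big|\le\sqrt{2n}$. Hence $\mathbb E\big||b|^2-n(1-s)\big|\le5n\varepsilon$, and
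$$\Pr\big(|b|^2<n(1-s)/2\big)\le10\varepsilon/(1-s).\tag{8}$$

Let $\nu$ be Gaussian with mean $b$, variance $1$ along $b$ (along any fixed direction if $b=0$), and variance $s$ in the orthogonal directions. Then
$$T(z)=\ln\frac{d\nu}{d\gamma}(z)=\langle b,z\rangle-\frac{|b|^2}2+\frac{n-1}2\ln\frac1s-\frac{1-s}{2s}|z^\perp|^2.$$
Under $\nu$, the terms $\langle b,z\rangle$ and $z^\perp$ are independent, so $T$ has density at most $1/(\sqrt{2\pi}|b|)$. We have $W=\int T\,d\gamma_A+\mathrm{KL}(\gamma_A\|\nu)$ and $\int|z^\perp|^2d\gamma_A\le S$. Lemma 2(ii) gives
$$W\ge\frac{|b|^2}2+\frac{n-1}2\ln\frac1s-\frac{1-s}{2s}S+\big(\ln(\sqrt{2\pi}|b|)-1\big)_+.$$
The first and third terms cancel on average, and (8) gives (6). ∎

## IV. Finite-dimensional lattice coding for Compress-and-Forward

The relay channel is
$$Y_2=X_1+Z_2,\qquad Y_3=X_1+X_2+Z_3,$$
with powers $P_1,P_2$ and independent Gaussian noises of variances $N_2,N_3$. The inputs are independent, white and Gaussian. As in [1], the destination decodes $X_2$ at the *link rate* $r$ and removes it, leaving $Y_3'=X_1+Z_3$. Put
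$$r=\frac12\ln\Big(1+\frac{P_2}{P_1+N_3}\Big),\qquad \sigma^2=N_2+\frac{P_1N_3}{P_1+N_3},\qquad \theta^2=\frac{N_2}{\sigma^2},\qquad q=1-\theta^2.$$
The rate of [1, Theorem 2] equals $\frac12\ln(1+P_1/N_3)+g(r)$, where the relaying gain
$$g(r)=-\tfrac12\ln(\theta^2+qe^{-2r})=qr\big(1-\theta^2r+O(r^2)\big)\tag{9}$$
is increasing and concave.

Now let the relay apply an $n$-dimensional quantizer to each block of $Y_2$, and bin the indices of many blocks. The CF theorem [3], applied to these blocks, replaces $g(r)$ by
$$g_n(r)=\sup\Big\{\tfrac1nI(X_1;I\mid Y_3',U):\ H(I\mid Y_3',U)\le nr\Big\}.$$
The supremum is over all $n$-dimensional quantizers. The relative loss is $L_n(r)=1-g_n(r)/g(r)$.

**Theorem 2.** *Fix $P_1,N_2,N_3>0$ and $K\ge1$, and put $r_*=\varepsilon/(2\theta)$. The following hold as $n\to\infty$.*

*(a) Uniformly for $r_*\le r\le K$,*
$$L_n(r)=(1+o(1))\,\frac{g'(r)}{g(r)}\,\frac{\ln(nr)}{2n}.$$

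*(b) Uniformly for $n^{-K}\le r\le r_*$,*
$$L_n(r)=\Big(\sqrt{\theta^2+k^2}-k+o(1)\Big)\varepsilon-\theta^2r,\qquad k=\frac{2N_2}{P_1+N_2}\sqrt{\frac{\ln(r_*/r)}{\ln n}}.$$

*(c) Over all relay powers,*
$$\sup_{r>0}L_n(r)=(\theta+o(1))\sqrt{\frac{\ln n}n}.$$

*Scaled and dithered copies of $\Lambda_n$ attain these expansions. They are used on every block in (a), with an energy gate and time-sharing in (b), and with time-sharing alone in (c).*

We first analyze the lattice scheme and then prove the converse.

**Normalization.** Scale so that $P_1+N_2=1$, and write $Y=Y_2$. In the notation of (2), $X_1$ serves as $M_{N_2}$, and $M=\frac{P_1}{P_1+N_3}Y_3'$ serves as $M_{\sigma^2}$. Since $Y\to X_1\to M$ is a Markov chain, a quantizer has cost $H(\sigma^2)$ and gain
$$\mathcal G=I(X_1;I\mid M,U)=H(\sigma^2)-H(N_2)$$
per block. To prove the uniform statements, it suffices to consider sequences $r=r_n$ and pass to subsequences. In (a) we may thus assume that $r/\varepsilon$ has a finite or infinite limit. In (b) we may assume that $\ln(r_*/r)/\ln n\to\beta\ge0$, so that
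$$nr=n^{1/2-\beta+o(1)},\qquad k\to2N_2\sqrt\beta.$$

**Encoding.** The relay uses the quantizer of Section III. Its cost is bounded by (3) at $t=\sigma^2$.

**Decoding.** The destination recovers $I$ from the bin index and $M$, and then decodes the message. To bound the gain, let $\pi(m|x)$ be the density of $M$ given $X_1$. In the Gaussian model from the proof of Lemma 3, the density of $X_1$ given $(M,\hat Y)=(m,\hat y)$ is
$$\tilde f_{N_2}(\hat y,x)\,\pi(m|x)/\tilde f_{\sigma^2}(\hat y,m).$$
The true density of $X_1$ given $M=m$ is $\phi_{N_2}(x)\pi(m|x)/\phi_{\sigma^2}(m)$.

Write $\mathcal G=\mathbb E\,\mathrm{KL}(P_{X_1|M,I,U}\|P_{X_1|M})$. The idle symbol contributes a nonnegative amount. On the other symbols, replacing the true posterior inside the logarithm by the Gaussian one can only decrease the expectation. The factors $\pi$ cancel, and two applications of (5) give
$$\mathcal G\ge p\,[F(\sigma^2)-F(N_2)].\tag{10}$$

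**Parameters for (a).** Use no gate. Choose $D$ so that $F(\sigma^2)=nr'$, where
$$r'=r-\tfrac1n\big(\tfrac12\ln(nr)+C\big).$$
Then $r'\sim r$, and $1/D$ is of order $r$. By (3), the cost is at most $nr$ for a sufficiently large constant $C$. By (10), the gain is at least $ng(r')$. This proves the upper bound on $L_n$ in (a).

**Parameters for (b).** If $\beta>0$, fix $0<\beta'<\beta$ and use the gate $\xi=2\sqrt{\beta'n\ln n}$. If $\beta=0$, put $\beta'=0$ and use no gate. Let
$$k'=2N_2\sqrt{\beta'},\qquad c=\sqrt{\theta^2+k'^2}-k',$$
and choose $D$ so that $\psi=(1+\sqrt\varepsilon)\,c\varepsilon/N_2$. Then $1/D$ is of order $\varepsilon$. By (3), the cost is at most $p\bar H$, where
$$\bar H=F(\sigma^2)+(\tfrac14+o(1))\ln n.$$
Expanding $F(t)=\frac t2(\zeta+n\psi)-\frac14n\psi^2t^2+o(1)$ gives
$$F(\sigma^2)=(1+o(1))\frac{c+k'}{2\theta^2}\,n\varepsilon,\qquad F(\sigma^2)-\frac{F(\sigma^2)-F(N_2)}q=\Big(\frac{c^2}{4\theta^2}+o(1)\Big)\ln n.$$
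Since $\theta^2=c^2+2k'c$, inequality (10) becomes
$$\frac{\mathcal G}{q\,p\bar H}\ge1-\Big(\frac{\theta^2+c^2}{2(c+k')}+o(1)\Big)\varepsilon=1-(c+o(1))\varepsilon.$$

For large $n$ we have $p\bar H\ge nr$. With the gate, this holds because $p\bar H=n^{1/2-\beta'+o(1)}$. Without it, the factor $1+\sqrt\varepsilon$ ensures $F(\sigma^2)\ge nr_*$. Use the quantizer with probability $nr/(p\bar H)$, as decided by shared randomness, and otherwise stay idle. Then
$$g_n(r)\ge qr\big(1-(c+o(1))\varepsilon\big).\tag{11}$$
Dividing by (9) and letting $\beta'\to\beta$ proves the upper bound in (b).

**Converse when $r/\varepsilon\to\infty$.** In all the converses we may assume $H(\sigma^2)=nr$. Indeed, appending a fine quantization of $Y$ with a suitable probability raises the cost to $nr$ and cannot lower the gain.

Fix the quantizer and let $t$ vary over $[N_2,\sigma^2]$. Let $s(t)$ be as in Lemma 4. By (2), $M_t$ is an observation of $Y$ at signal-to-noise ratio $(1-t)/t$. The derivative of mutual information with respect to this ratio is half the minimum mean squared error [20]. Applying this to
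$$I(I,U;M_t)=I(Y;M_t)-I(Y;M_t\mid I,U),$$
whose sum with $H(t)$ is constant in $t$, gives
$$tH'(t)=\tfrac n2(1-s(t)).\tag{12}$$
By Lemma 4, $tH'(t)\le H(t)$. Hence $\theta^2nr\le H(t)\le nr$ and $s(t)\ge e^{-2K}$.

Fix a small $\delta>0$ and put $\ell=(\frac12-\delta)\ln(nr)$. For large $n$ and all $t$ in the interval,
$$\tfrac n2\ln(1/s(t))\le H(t)-\ell.$$
If this failed, $1-s(t)$ would be at least a constant times $r$, and (6) would give a contradiction.

By (12), the function $y(t)=e^{2(H(t)-\ell)/n}$ therefore satisfies $ty'\le y-1$. So $(y-1)/t$ is nonincreasing, and $y(N_2)-1\ge\theta^2(y(\sigma^2)-1)$. It follows that
$$\frac{\mathcal G}n=\frac12\ln\frac{y(\sigma^2)}{y(N_2)}\le g\Big(r-\frac\ell n\Big).$$
Letting $\delta\to0$ proves (a) in this case.

**An inequality for a single cell.** Weaker links require a bound for each cell separately. For a set $A$ and $0<\rho<1$, put
$$W=-\ln\gamma(A),\qquad \zeta_A=\int(|z|^2-n)\,d\gamma_A,\qquad \Gamma_\rho(A)=\mathrm{KL}\big(\text{law of }\sqrt\rho\,Z+\sqrt{1-\rho}\,\tilde Z\ \big\|\ \gamma\big),$$
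where $Z\sim\gamma_A$ and $\tilde Z\sim\gamma$ are independent. Define the deficit $\Delta(A)=W-\Gamma_q(A)/q$.

**Lemma 5.** *Fix $c>0$ and $B<\frac14(1-c^2/\theta^2)$, and put $\eta=c\varepsilon$. For all large $n$ and every $A\subset\mathbb R^n$ of positive measure,*
$$\Delta(A)\ge\eta W\qquad\text{if }W\le\sqrt n,\tag{13}$$
$$\Delta(A)\ge\eta W-\tfrac12\eta\,\zeta_A+B\ln n\qquad\text{if }W\ge\sqrt n/2.\tag{14}$$

*Proof.* We first show that there are positive constants $C_\rho,c_\rho$, independent of $n$ and $A$, with
$$\Gamma_\rho(A)\le\rho\big(W-\tfrac12\ln(1+W)\big)+C_\rho,\qquad \Gamma_\rho(A)\le\rho\big(W-c_\rho\ln(1+W)\big).\tag{15}$$
With $u$ as in Section II, $\Gamma_\rho(A)=W+e^W\int u\ln u\,d\gamma$. By Borell's theorem it suffices to treat $A=\{z_1>a\}$. For $a\ge1$, convexity of relative entropy gives
$$\Gamma_\rho(A)\le\tfrac\rho2\,\mathbb E_{\gamma_A}z_1^2-\tfrac12\ln(1-\rho)\le\tfrac\rho2(a^2+2)-\tfrac12\ln(1-\rho).$$
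Also $W=a^2/2+\ln a+O(1)$. For $a\le1$, both $W$ and $\Gamma_\rho\le W$ are bounded. This proves the first bound in (15), and the second for large $W$.

On compact ranges of $W>0$, the second bound follows from continuity and the strict inequality $\Gamma_\rho<\rho W$. The latter follows from the entropy power inequality, which is strict because a truncated Gaussian is not Gaussian. Finally, as $W\to0$, bounding relative entropy by chi-square divergence gives
$$\Gamma_\rho\le e^{2W}\int(1-u)^2d\gamma=o(W).$$
Here the integral is the probability that two standard Gaussians of correlation $\rho<1$ both lie below $a\to-\infty$. This proves (15).

For $W\le\sqrt n$, the second bound in (15) gives $\Delta\ge c_qW\ln(1+\sqrt n)/\sqrt n$. This is at least $\eta W$ for large $n$, proving (13).

For (14), fix $\rho\in(q,1)$ and put $\kappa=q/\rho$. The quantity $d_\rho=\Gamma_\rho-\rho\zeta_A/2$ is the differential entropy of $\gamma$ minus that of $\sqrt\rho Z+\sqrt{1-\rho}\tilde Z$. The entropy power inequality and the weighted arithmetic-geometric mean inequality give
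$$d_q\le-\tfrac n2\ln\big(\kappa e^{-2d_\rho/n}+1-\kappa\big)\le\kappa(1-\eta)d_\rho+\tfrac n2\,\mathrm{kl}\big(\kappa(1-\eta)\,\|\,\kappa\big),$$
where $\mathrm{kl}$ is binary relative entropy. The last term equals $\frac{n\kappa\eta^2}{4(1-\kappa)}+o(1)$. Insert the first bound in (15) and divide by $q$ to obtain
$$\Delta(A)\ge\eta W-\frac{\eta\zeta_A}2+\frac{1-\eta}2\ln(1+W)-\frac{c^2\ln n}{4(\rho-q)}-O(1).$$
Since $\rho-q\to\theta^2$ as $\rho\to1$, a fixed $\rho$ close enough to $1$ gives (14). ∎

**Converse when $r=O(\varepsilon)$.** Write $Y=M+\sigma Z$. Given $(I,M,U)$, the vector $Z$ has law $\gamma_A$ for a random set $A$. The normalized innovation $(X_1-M)/\sqrt{\sigma^2-N_2}$ equals $\sqrt q\,Z+\theta\tilde Z$, with $\tilde Z\sim\gamma$ independent of $(Z,M,U)$. Therefore
$$\mathbb EW=nr,\qquad \mathcal G=\mathbb E\,\Gamma_q(A)=q\,(nr-\mathbb E\Delta).$$
Let $\omega=\omega(W)$ equal $0$ for $W\le\sqrt n/2$, equal $1$ for $W\ge\sqrt n$, and be linear in between. Combine (13) and (14) with weights $1-\omega$ and $\omega$, and average:
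$$\mathbb E\Delta\ge\eta nr+B\ln n\ \mathbb E\omega-\tfrac\eta2\,\mathbb E\big[\omega\,(|Z|^2-n)\big].\tag{16}$$

*Completion of (a).* Suppose $r/\varepsilon\to x$, where $1/(2\theta)\le x<\infty$. Take $c=2\theta^2x\ge\theta$, so that $B<0$ and $B\,\mathbb E\omega\ge B$. The last term of (16) is $O(\eta\sqrt n)=o(\ln n)$. Letting $B$ approach its upper limit gives
$$\mathbb E\Delta\ge\big(\theta^2x^2+\tfrac14-o(1)\big)\ln n.$$
By (9), $g(r)-\mathcal G/n\ge(q/4-o(1))(\ln n)/n$. This is (a), because here $g'(r)\to q$ and $\ln(nr)\sim\frac12\ln n$.

*Completion of (b).* Now the last term of (16) matters, and we use the fact that the relay does not see $M$. Put $\tau=\sqrt{1-\sigma^2}$. By (2), $Z=\sigma Y-\tau G$ with $G$ independent of $(Y,U)$, so
$$|Z|^2-n=\sigma^2(|Y|^2-n)+\tau^2(|G|^2-n)-2\sigma\tau\langle Y,G\rangle.$$
Given $(Y,U)$ the cell is fixed, and $W$ is a smooth function of $G$ with gradient $-\tau b$, where $b$ is the mean of $\gamma_A$. Gaussian integration by parts in $G$ gives
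$$\mathbb E[\omega\,(|Z|^2-n)]=\sigma^2\,\mathbb E[\omega\,(|Y|^2-n)]+\mathbb E\langle\nabla_G\omega,\ \tau^2G-2\sigma\tau Y\rangle.\tag{17}$$

By (7), $|\nabla_G\omega|\le3n^{-1/4}\mathbf 1\{W\ge\sqrt n/2\}$. Markov's inequality gives $\Pr(W\ge\sqrt n/2)\le2r\sqrt n$. The event that $|G|$ or $|Y|$ exceeds $2\sqrt n$ contributes an exponentially small amount. So the last term of (17) is $O(n^{3/4}r)+e^{-\Omega(n)}$, which is $o(nr)$ because $r\ge n^{-K}$.

Fix $\beta'>\beta$ and put $\xi=2\sqrt{\beta'n\ln n}$. By (1),
$$\mathbb E[\omega\,(|Y|^2-n)]\le\xi\,\mathbb E\omega+\mathbb E(|Y|^2-n-\xi)_+\le\xi\,\mathbb E\omega+n^{1/2-\beta'+o(1)}.$$
The last term is again $o(nr)$. Substituting into (16) gives
$$\mathbb E\Delta\ge(1-o(1))\,\eta nr+\big(B-c\sigma^2\sqrt{\beta'}\big)\ln n\ \mathbb E\omega.$$
If $c^2+4N_2\sqrt{\beta'}\,c<\theta^2$, then $B=c\sigma^2\sqrt{\beta'}$ is admissible in Lemma 5. In that case
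$$\mathcal G/n\le qr\big(1-(c-o(1))\varepsilon\big).$$
Let $\beta'\to\beta$, let $c$ approach the positive root of the corresponding equality, and divide by (9). This proves (b).

**The least favorable relay power.** The ungated version of (11) has $c=\theta$ and holds simultaneously for all $r\le r_*$. Since $g(r)\le qr$, it gives $L_n(r)\le(\theta+o(1))\varepsilon$ there.

For $r_*\le r\le1$, part (a) and $g'(r)/g(r)\le1/r$ give $L_n(r)\le(\theta/2+o(1))\varepsilon$. For $r\ge1$, use the ungated scheme with $r'=r-(\ln n)/n$. By (3), (10) and concavity of $g$, we get $L_n(r)\le(\ln n)/n$.

Finally, (b) at $r=\varepsilon/\ln n$ gives $L_n(r)=(\theta+o(1))\varepsilon$. This proves (c) and completes the proof of Theorem 2. ∎

**Remarks.**

- *Dimension needed.* To lose at most a small fraction $\delta$ of the gain at one fixed relay power, a dimension of order $\delta^{-1}\ln(1/\delta)$ suffices. To do so at every relay power, even with a quantizer designed separately for each, the dimension must grow like $2\theta^2\delta^{-2}\ln(1/\delta)$.

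- *Time-sharing cannot replace the gate.* An ungated dithered lattice quantizer has $H(t)=h(\sqrt t\,Z-E)-\ln V$, whatever the variance of the side information. The cost and gain of any data-independent mixture of such quantizers and idle blocks thus depend on the channel only through $N_2$ and $\sigma^2$. Apply (b) to a channel with the same $N_2,\sigma^2,r$ and arbitrarily large $P_1$, for which $k$ is arbitrarily small. Every such mixture therefore loses at least $(\theta-o(1))\varepsilon-\theta^2r$ in the range of (b). For $r=n^{-1/2-\beta}$ with fixed $\beta>0$, the gate attains a strictly smaller leading constant.

- *Joint decoding does not change the result.* Suppose $H(\sigma^2)>nr$. The form of the CF bound that does not require decoding the index [21, Ch. 16] then gives the gain $nr-H(N_2)$. This is at most $nr\,(1-H(N_2)/H(\sigma^2))$, which time-sharing already attains within the definition of $g_n(r)$.

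## V. Conclusion

With Gaussian inputs and ideal binning, restricting the relay to $n$-dimensional quantization costs the fraction $(\theta+o(1))\sqrt{\ln n/n}$ of the CF gain at the least favorable relay power. For link rates in $[n^{-K},K]$, lattice structure costs nothing further to leading order, provided the relay may choose which blocks to describe.

Our converse concerns this class of CF schemes and is not a bound on the capacity of the relay channel. We have not determined the loss at link rates smaller than every power of $n$, where we give only the upper bound in (c). The further cost of a finite-dimensional coarse lattice in place of ideal binning is also left open.
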